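# A universal bound on the total variation of the minimizers of (nonconvex) regularized least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an image restored by regularized least-squares is as smooth as the data, when the regularization may be nonconvex, nonsmooth or discontinuous. For denoising and segmentation, we prove that the total variation of every global minimizer is at most an absolute constant times that of the data. The constant does not depend on the image size, the regularization parameter or the potential function. The potential need only be increasing and grow at most quadratically, so the discrete Mumford–Shah, Potts and Perona–Malik models are all covered. We also find, for each potential, the exact order of the total variation that bounded noise can leave in the solution. The bound fails for local minimizers and for every $\ell_\nu$ norm of the differences with $\nu>1$.

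## 1. Introduction.

An image is a real function $x$ on the grid $\Omega=\{1,\dots,n\}^2$, $n\ge2$. Given data $y$, a linear operator $A$ and a parameter $\beta>0$, the restored image $\hat x$ minimizes

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\sum_{e\in I}\varphi(\|G_ex\|),\tag{1}$$

where $\|\cdot\|$ is the $\ell_2$ norm and $\varphi$ is a potential function (PF). Unless stated otherwise, $A$ is the identity. The sets $e\in I$ are called cliques, and we allow two standard choices.

- *Differences.* The cliques are the pairs $\{p,q\}$ of horizontal or vertical neighbors, and $G_ex=x[p]-x[q]$.
- *Discrete gradients.* The cliques are the sets $\{p,p+(1,0),p+(0,1)\}\cap\Omega$, and $G_ex$ has entries $x[q]-x[p]$, $q\in e\setminus\{p\}$.

In both cases the total variation is $\mathrm{TV}(x)=\sum_{e\in I}\|G_ex\|$. We make two assumptions.

**H1.** $\varphi$ is nondecreasing on $\mathbb R_+$, $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$.

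**H2.** $t\mapsto\varphi(t)/t^2$ is nonincreasing on $(0,\infty)$.

Then $\varphi$ is continuous on $(0,\infty)$ and lower semicontinuous at $0$, so global minimizers exist. H2 holds whenever $\varphi(\sqrt{\cdot})$ is concave, and hence for all the PFs in Table 1.

| Convex PFs | Nonconvex, smooth at zero | Nonconvex, nonsmooth at zero |
|---|---|---|
| $t^\alpha$, $1\le\alpha\le2$ | $\min\{\alpha t^2,1\}$ (Mumford–Shah) | $t^\alpha$, $0<\alpha<1$ |
| $\sqrt{\alpha+t^2}-\sqrt\alpha$ | $\log(1+\alpha t^2)$ (Perona–Malik) | $\log(1+\alpha t)$ |
| | $\alpha t^2/(1+\alpha t^2)$ | $\alpha t/(1+\alpha t)$ |
| | $1-\exp(-\alpha t^2)$ | $1$ for all $t>0$ (Potts) |

*Table 1. The PFs listed in [11], normalized so that $\varphi(0)=0$.*

Nikolova [11] sought bounds on the smoothing produced by (1) that hold for all these PFs. She showed that $G\hat x=H_yG\hat z$, where $G$ collects the $G_e$, $\hat z$ is a (possibly constrained) least-squares solution, and $H_y$ has spectral radius at most one. Since $H_y$ is not symmetric and depends on $\hat x$, this does not compare $G\hat x$ and $G\hat z$ in any fixed norm. Our aim is to obtain such a comparison.

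Much is known for convex regularization. With differences and periodic boundary conditions, the map $y\mapsto\hat x$ preserves order and sums and commutes with translations, so it decreases the total variation by [6]. Gradient and jump estimates in the continuous setting can be found in [13, 3]. These arguments depend on convexity. For one-dimensional signals, truncation arguments control the total variation of discrete Perona–Malik minimizers [12]. The regularity theory of the Mumford–Shah functional [7, 8, 10] gives local estimates for bounded data, at scales that depend on the parameters. To our knowledge, no bound on $\mathrm{TV}(\hat x)/\mathrm{TV}(y)$ independent of $n$ and $\beta$ was known for images, for any nonconvex PF in Table 1.

The main obstacle is that a bounded PF hardly sees the height of a jump. A thin, tall ridge along an existing contour could carry much total variation at little cost. We exclude such ridges by an elimination property in the spirit of [7, 8], which here must be uniform in $\varphi$.

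**Content of the paper.** Section 2 states the main theorem and shows in what sense it is tight. Section 3 gives local bounds, including the elimination property. Section 4 applies them to the level sets of the residual and proves the theorem. Section 5 concludes, and two lemmas are proved in the appendix.

## 2. Bounds on the restored differences.

### 2.1. Global minimizers.

For $a>0$ and integers $\rho\ge1$, put

$$\sigma(a,\rho)=\beta\min_{j\in\{1,\dots,\rho\}}j\,\varphi(a/j),\qquad r(a)=\max\big(\{1\}\cup\{\rho\le n:\ a^2\rho\le\sigma(a,\rho)\}\big).$$

Thus $\sigma(a,\rho)$ is the cost per unit length of a transition of height $a$ made in at most $\rho$ equal steps. The width $r(a)$ is where this cost balances the data term.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\beta>0$, let $\varphi$ satisfy H1 and H2, and let $\hat x$ be a global minimizer of $\mathcal F_y$ for some $y\in\mathbb R^\Omega$.*

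*(i) We have*
$$\mathrm{TV}(\hat x)\le C\,\mathrm{TV}(y).\tag{2}$$

*(ii) If $\|y-x^o\|_\infty\le a$ for an image $x^o$ and some $a>0$, then*
$$\mathrm{TV}(\hat x)\le C\Big(\mathrm{TV}(x^o)+n^2\frac a{r(a)}\Big).\tag{3}$$

**Remark 1.** Noise of amplitude $a$ can add order $n^2a$ to the total variation of the data. By (3), restoration divides this contribution by $r(a)$. Within the range $[1,n]$, $r(a)$ is about $\sqrt\beta$ for $\varphi(t)=t^2$, about $\beta/a$ for $\varphi(t)=t$, and about $\beta/a^2$ for the Potts PF.

**Remark 2.** If $A^TA$ is the identity, then $\|Ax-y\|^2-\|x-A^Ty\|^2$ is constant. The theorem then holds with $y$ replaced by $\hat z=A^Ty$.

**Remark 3** (Refinement of the grid)**.** Let $y_n$ consist of the cell averages of $g\in BV((0,1)^2)$, so that $\mathrm{TV}(y_n)\le\sqrt2\,n|Dg|((0,1)^2)$. Let $\beta$ and $\varphi$ depend on $n$ in any way, and view the global minimizers as piecewise constant functions $u_n$. By (2), $|Du_n|((0,1)^2)\le2C|Dg|((0,1)^2)$. Since $u_n$ and $g$ have the same mean, $(u_n)$ is bounded in $BV$ and relatively compact in $L^1$.

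### 2.2. Tightness of the bounds.

**Proposition 1.** *Let the $G_e$ be differences. Below, $c>0$ is an absolute constant, and $n$ is even and large in (ii)–(iv).*

*(i) For all $\varphi,\beta,a$ with $n\ge4000\,r(a)$, there is $y$ with $\|y\|_\infty\le a$ whose global minimizers satisfy $\mathrm{TV}(\hat x)\ge cn^2a/r(a)$.*

*(ii) For $\varphi(t)=\min\{\alpha t^2,1\}$, a strict local minimizer can satisfy $\mathrm{TV}(\hat x)\ge cn\,\mathrm{TV}(y)>0$.*

*(iii) For the Potts PF, a global minimizer can satisfy $\|G\hat x\|_\nu\ge cn^{1-1/\nu}\|Gy\|_\nu>0$ for all $1<\nu\le\infty$.*

*(iv) For $\varphi(t)=t^2$ and a matrix $A$ of condition number at most $3$, one can have $\mathrm{TV}(\hat x)\ge cn\,\mathrm{TV}(A^{-1}y)>0$.*

*(v) Inequality (2) is false with $C=1$.*

*Proof.* (i) Let $\rho=r(a)+1$ and $L=1000\rho\le n/2$, so that $\sigma(a,\rho)<a^2\rho$. Let $y$ alternate between $0$ and $a$ on vertical stripes of width $L$. Replacing each jump by an optimal transition gives $\min\mathcal F_y\le2a^2\rho n^2/L$. Hence $|\hat x-y|>a/4$ on at most $n^2/30$ pixels. So $\hat x$ differs by at least $a/2$ on at least $n^2/3$ pairs $\{p,p+(L,0)\}$, and $L\,\mathrm{TV}(\hat x)\ge an^2/6$.

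(ii) Let $y$ be the indicator of the left half of $\Omega$, so $\mathrm{TV}(y)=n$. Let $K$ be the union of that half and the even rows. Let $\hat x$ minimize $\|x-y\|^2+\alpha\beta\sum(G_ex)^2$, where the sum omits the cliques joining $K$ to its complement. As $\alpha\to\infty$, $\hat x$ tends to $2/3$ times the indicator of $K$, with error $O(1/\alpha)$. For large $\alpha$, $\mathcal F_y$ therefore agrees near $\hat x$ with this quadratic function plus a constant, and $\mathrm{TV}(\hat x)\ge n(n-1)/4$.

(iii) Let $y[i,j]=i$. Its distance $d$ to the constants satisfies $d^2=n^2(n^2-1)/12$. Take $\beta=d^2/(4n)$. A two-valued image gives $\min\mathcal F_y\le d^2/2$. So $\hat x$ has at most $2n$ nonzero differences and lies at distance at least $d/4$ from the constants. Minimizing row by row shows that all rows of $\hat x$ coincide, whence $\mathrm{TV}(\hat x)\ge d/4$. Hölder's inequality gives $\|G\hat x\|_\nu\ge cn^{1+1/\nu}$, while $\|Gy\|_\nu\le n^{2/\nu}$.

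(iv) Let $z$ be the indicator of an interior pixel and $\chi$ the checkerboard with values $\pm1/n$. Choose a square $A$ with $(A^TA)^{-1}=\mathrm{Id}+(z+\chi)(z+\chi)^T$, and put $y=Az$. Expanding $\hat x=(\mathrm{Id}+\beta(A^TA)^{-1}G^TG)^{-1}z$ gives $\chi^T\hat x=-4\beta+O(\beta^2)+O(1/n)$. Tiling $\Omega$ by dominoes gives $|\chi^T\hat x|\le\mathrm{TV}(\hat x)/n$. It suffices to fix a small $\beta$.

(v) Take the Potts PF, $\beta=13$, and
$$y=\begin{bmatrix}17&17&17\\0&13&0\\0&0&0\end{bmatrix},\qquad\hat x=\begin{bmatrix}16&16&16\\0&16&0\\0&0&0\end{bmatrix}.$$
Then $\mathcal F_y(\hat x)=77$, which is optimal among images with the same five jumps. An image lacking one of these jumps costs at least $169/2$, and an image with six or more jumps costs at least $78$. So $\hat x$ is the global minimizer, and $\mathrm{TV}(\hat x)=80>77=\mathrm{TV}(y)$. □

## 3. Local bounds on the minimizers.

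### 3.1. Notations.

From now on $u$ is a global minimizer. Replacing $\varphi$ by $\beta\varphi$, we take $\beta=1$ and write $\varphi_e(x)=\varphi(\|G_ex\|)$. The letter $C$ denotes absolute constants, and $\operatorname{med}$ is the median of three numbers.

An *edge* is a pair of horizontal or vertical neighbors. Distances are measured in the $\ell_\infty$ norm. The cliques have the following properties.

- A clique has at most three pixels, diameter at most one, and at most one edge of each direction. The entries of $G_ex$ are the differences along its edges.
- Each edge lies in exactly one clique, and each pixel in at most four.
- The graph joining pixels of a common clique, drawn with straight segments, is planar.

Connectedness refers to this graph. The oscillation $\operatorname{osc}_ex$ and $\|G_ex\|$ are within a factor $\sqrt2$ of each other. A set *cuts* a clique or an edge if it contains some, but not all, of its pixels. The *size* of a set is the larger of the numbers of rows and columns it meets.

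Radii are positive integers. The ball $B=B(p,\rho)$ is $\{q\in\Omega:|q-p|\le\rho\}$, and $lB=B(p,l\rho)$. The *circle* of radius $\rho$ is $\{q\in\Omega:|q-p|=\rho\}$, which may be empty. A ball of radius $\rho$ cuts at most $C\rho$ cliques. It meets at most $3\rho$ rows, at most $3\rho$ columns, and at most $3\rho$ circles with a given center. For a finite family $\mathcal B$ of balls, $|\mathcal B|$ is the sum of the radii, and $\mathcal B[E]$ is the same sum over the balls that meet $E$.

**Lemma 3.1.** *The function $\sigma(a,\rho)$ is nondecreasing in $a$ and nonincreasing in $\rho$, and $\sigma(a,\rho)/a^2$ is nonincreasing in $a$. For integers $l\ge1$, $\sigma(a,\rho)\le l\sigma(a,l\rho)$. For $t\ge0$,*
$$\min\{t,a\}\le\frac a\rho+\frac{4a\,\varphi(t)}{\sigma(a,\rho)}.\tag{4}$$
*If $|v[p]-v[q]|\le\max\{|x[p]-x[q]|,\tau\}$ for all $p,q\in e$, then*
$$\varphi_e(v)\le\varphi_e(x)+2\varphi(\tau).\tag{5}$$

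*Proof.* The monotonicity statements follow from H1 and H2. If $j\le l\rho$ and $j'=\lceil j/l\rceil$, then H2 gives $j'\varphi(a/j')\le lj\varphi(a/j)$. For (4) we may assume $a/\rho\le t\le a$, and then $j=\lfloor a/t\rfloor$ gives $\sigma(a,\rho)\le(a/t)\varphi(2t)\le4(a/t)\varphi(t)$. Finally, $\|G_ev\|^2\le\|G_ex\|^2+2\tau^2$, and $\varphi(\sqrt{\cdot})$ is subadditive by H2. □

### 3.2. Truncation.

For $a>0$ and $b\ge0$, put $T_a(t,b)=\operatorname{med}(t-a,\operatorname{med}(-b,t,b),t+a)$. This moves $t$ toward $[-b,b]$ by at most $a$, and it is 1-Lipschitz in $(t,b)$ for the $\ell_\infty$ norm. The next lemma also applies to $u-c$ and $y-c$, for any constant $c$.

**Lemma 3.2.** *Fix a threshold $\lambda\ge0$ and a height $a>0$. Let $f=\min\{(|u|-\lambda)_+,a\}$ and $B=B(p,\rho)$. All circles below have center $p$.*

*(i) If $|u|\le\lambda$ on the circle of radius $\rho$, then $\sum_Bf^2\le2a\sum_B|y|$.*

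*(ii) Suppose $|u|\le\lambda+a$ on a circle of radius $t\in[2\rho,3\rho]$. Then there is an image $v$, equal to $T_a(u,\lambda)$ on $B$, such that*
$$\big(\mathcal F_y(v)-\mathcal F_y(u)\big)+\sum_{e\subset B}\big(\varphi_e(u)-\varphi_e(v)\big)+\sum_Bf^2\le\mathcal E,\tag{6}$$
*where*
$$\mathcal E=\frac{8\sigma(a,\rho)}\rho\,\#\{q\in3B:|u[q]|>\lambda\}+2a\sum_{3B}|y|.$$
*Every summand on the left of (6) is nonnegative.*

*(iii) Each connected component of $\{|u|>\lambda\}$ contains a pixel where $|y|>\lambda$.*

*Proof.* If $v=T_a(u,b)$ at a pixel, then at that pixel
$$(v-y)^2-(u-y)^2\le-(u-v)^2+2a|y|.\tag{7}$$
For (i), replace $u$ by $T_a(u,\lambda)$ on $B$. No $\varphi_e$ increases, so (7) gives the claim. For (iii), replace $u$ by $\operatorname{med}(-\lambda,u,\lambda)$ on the component. Again no $\varphi_e$ increases, and the data term would strictly decrease if $|y|\le\lambda$ there.

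For (ii), let $j$ realize $\sigma(a,\rho)$. For $\rho\le i<2\rho$, count the cliques that meet $\{|u|>\lambda\}$ and both circles of radii $i$ and $i+1$. Select the $j$ indices with the smallest counts. Their counts sum to at most $(4j/\rho)\,\#\{q\in3B:|u[q]|>\lambda\}$.

Let $b$ be the radial function that equals $\lambda$ on $B$ and increases by $a/j$ from radius $i$ to $i+1$ for each selected $i$. Put $v=T_a(u,b)$ on $B(p,t)$ and $v=u$ elsewhere. The two formulas agree on the circle of radius $t$. By (5), $\varphi_e$ can increase only on the cliques counted for the selected indices, and by at most $2\varphi(a/j)$ on each. Together with (7), this gives (6). □

### 3.3. Elimination of small and thin regions.

A set of small area need not be short. The next statement shows that it is, when the set is where a global minimizer departs from nearly constant data. It is essential that $\varepsilon$ does not depend on $M$.

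**Proposition 2.** *For each $\eta>0$ there is $\varepsilon\in(0,1/2)$, depending only on $\eta$, with the following property. Let $M\ge1$, $\delta=\varepsilon/(6M^2)$, $c\in\mathbb R$, $\lambda>0$, and $B=B(p,\rho)$ with $\rho\le6n$. Assume that*

*(a) the pixels of $6B$ where $|u-c|>M\lambda$ or $|y-c|>\lambda$ are covered by a family $\mathcal B$ with $|\mathcal B|\le\varepsilon\rho$;*

*(b) $\#\{q\in6B:|u[q]-c|>\lambda\}\le\delta\rho^2$;*

*(c) $\lambda\sum_{6B}|y-c|\le\delta\rho\,\sigma(\lambda,\rho)$.*

*Then $\{q\in B:|u[q]-c|>7\lambda\}$ is covered by balls whose radii sum to at most $\eta\rho$.*

The proof uses the following lemma, which is established in the appendix. Put $\kappa=\varphi(3)$, so that $\varphi_e(w)\le\kappa$ whenever $|w|\le1$ on $e$.

**Lemma 3.3.** *For each integer $J\ge1$ there are $D_0,\gamma>0$, depending only on $J$, with the following property. Let $K$ be connected, of size $D\in[D_0,n/3]$, and let $N=B(q,2D)$ with $q\in K$. Let $w:\Omega\to[-1,1]$. Suppose that numbers $\omega_e\ge\varphi_e(w)$, $e\subset N$, satisfy $\omega_e=\kappa$ whenever $K$ cuts $e$, and $\sum_{e\subset N}\omega_e\le J\kappa D$. Then there is $w':\Omega\to[-1,1]$, equal to $w$ outside $B(q,2D-1)$, with*
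$$\sum_{e\subset N}\big(\omega_e-\varphi_e(w')\big)\ge\gamma\kappa D.$$

*Proof of Proposition 2.* Replace $u,y,\varphi$ by $(u-c)/\lambda$, $(y-c)/\lambda$, $\lambda^{-2}\varphi(\lambda\,\cdot)$, so that $c=0$ and $\lambda=1$. Write $\sigma=\sigma(1,\rho)\le\kappa$. We use parameters $J$ and $\varepsilon\le\theta\le1/18$, fixed at the end.

*Step 1: truncation.* Let $X$ be the union of the balls of $\mathcal B$ with doubled radii. It contains every clique that meets a ball of $\mathcal B$, and it cuts at most $C\varepsilon\rho$ cliques.

Some circle of radius in $[4\rho,6\rho]$ misses $\mathcal B$. Apply Lemma 3.2(ii) on $2B$ with threshold $1$ and height $M$. By (b) and (c),
$$\mathcal E\le(4M^2+2M)\delta\sigma\rho\le\varepsilon\sigma\rho.$$
On $2B$, the resulting image $v$ equals $\operatorname{med}(-1,u,1)$ outside the balls of $\mathcal B$.

Call a clique $e\subset2B\setminus X$ *soft* if $\|G_eu\|<3$ and $|u|>6$ somewhere on $e$. There are at most $4\delta\rho^2$ soft cliques, and $v$ is constant on each. By (6), the sum of $\varphi_e(u)$ over them is at most $\varepsilon\sigma\rho$. By (4), the sum of $\operatorname{osc}_eu$ over them is at most $C\varepsilon\rho$. Averaging over $s\in[6,7]$, we find $s$ such that
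$$Z=\{q\in2B:|u[q]|>s\}$$
cuts at most $C\varepsilon\rho$ soft cliques. By (b) and (6), $\#Z\le\varepsilon\rho\min\{\rho,\sigma\}$.

Let $\ell=\lceil\theta\min\{\rho,\sigma\}\rceil$, and let $\Gamma$ consist of the rows and columns in one residue class modulo $\ell$. For a suitable class, $\#(Z\cap\Gamma)\le2\varepsilon\rho/\theta$. Put $K=Z\setminus(X\cup\Gamma)$. Each component of $K$ has size
$$D\le\theta\min\{\rho,\sigma\}\le n/3.\tag{8}$$

*Step 2: a comparison inequality.* Put $w=v$ on $2B\setminus X$ and $w=0$ elsewhere. For $e\subset2B$, put $\omega_e=\kappa$ if $K$ cuts $e$, and $\omega_e=\varphi_e(w)$ otherwise. We claim that every $w':\Omega\to[-1,1]$ equal to $w$ outside $B(p,2\rho-1)$ satisfies
$$\sum_{e\subset2B}\big(\omega_e-\varphi_e(w')\big)\le\frac{C\varepsilon}\theta\kappa\rho+\sum_{2B\setminus X}(w'^2-w^2).\tag{9}$$
Let $v'=w'$ on $2B\setminus X$ and $v'=v$ elsewhere. From $\mathcal F_y(v')\ge\mathcal F_y(u)$ and (6),
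$$\sum_{e\subset2B}\big(\varphi_e(u)-\varphi_e(v')\big)\le\mathcal E+4\sum_{2B}|y|+\sum_{2B\setminus X}(w'^2-w^2).\tag{10}$$
The first two terms on the right sum to at most $2\varepsilon\kappa\rho$. We compare the left sides of (9) and (10) clique by clique.

- If $e\subset X$, then $\omega_e=0$ and $\varphi_e(v')\le\varphi_e(u)$. The summand in (9) is at most the one in (10).
- If $X$ cuts $e$, then $|v'|\le1$ on $e$. The summand in (9) exceeds the one in (10) by at most $2\kappa$.
- If $e$ misses $X$, then $\varphi_e(v')=\varphi_e(w')$. Moreover $\omega_e\le\varphi_e(u)$, unless $e$ meets $Z\cap\Gamma$ or is a soft clique cut by $Z$. There are at most $C\varepsilon\rho/\theta$ such exceptions, and each has $\omega_e\le\kappa$.

This proves (9). Taking $w'=0$ on $B(p,2\rho-1)$ gives
$$\sum_{e\subset2B}\omega_e\le C\kappa\rho.\tag{11}$$

*Step 3: covering.* The sets $X$ and $Z\cap\Gamma$ are covered with total radius $C\varepsilon\rho/\theta$. It remains to cover the components of $K$ that meet $B$.

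Since $|y|\le1$ on $K$, Lemma 3.2(iii) shows that each such component is adjacent to a pixel of $Z\setminus K$. It therefore meets a clique that is cut by $X$ or meets $Z\cap\Gamma$. A clique meets at most one component, so there are at most $C\varepsilon\rho/\theta$ of these components. Those of size below $D_0$ are covered with total radius $CD_0\varepsilon\rho/\theta$.

For each remaining component, of size $D$, take a ball $B(q,2D)$ centered at one of its pixels in $B$. These balls lie in $2B$. Greedy selection by decreasing radius gives disjoint balls $N_i=B(q_i,2D_i)$ such that the balls $B(q_i,5D_i)$ cover all remaining components.

By (11), the indices with $\sum_{e\subset N_i}\omega_e>J\kappa D_i$ satisfy $\sum D_i\le C\rho/J$. In all the other $N_i$, make the modifications of Lemma 3.3 simultaneously. For these indices, (9) and (8) give
$$\gamma\kappa\sum D_i\le\frac{C\varepsilon}\theta\kappa\rho+16\sum D_i^2\le\frac{C\varepsilon}\theta\kappa\rho+16\theta\kappa\sum D_i.$$
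If $\theta\le\gamma/32$, the total radius of our cover is thus at most
$$C\Big(\frac1J+\frac\varepsilon\theta\Big(1+D_0+\frac1\gamma\Big)\Big)\rho.$$
Choose $J$, then $\theta$, then $\varepsilon$, to make this at most $\eta\rho$. □

## 4. The level sets of the residual.

### 4.1. Coverings and the oscillation of the data.

The *content* $\mathcal H_R(E)$ is the least $|\mathcal B|$ over covers of $E$ by balls of radius at most $R$. Subdividing balls gives
$$\mathcal H_{lR}(E)\le\mathcal H_R(E)\le4l\,\mathcal H_{lR}(E)$$
for integers $l\ge1$, which we use without comment.

In the next lemma the balls may carry nonnegative weights, which then replace the radii in $|\mathcal B|$ and $\mathcal B[E]$. We require that a ball of radius $\rho>1$ have weight at least $\rho$. Weights are needed only in the appendix.

**Lemma 4.1.** *Let $\mathcal B$ have radii at most $R$, and let $0<\tau\le1$. Call $p$ $(\tau,R)$-heavy if $\mathcal B[B(p,\rho)]\ge\tau\rho$ for some $\rho\le R$, and let $\rho(p)$ be the largest such $\rho$. Every set $E$ of heavy pixels is covered by balls $B(p_i,6\rho(p_i))$ with $p_i\in E$ and $\sum\rho(p_i)\le|\mathcal B|/\tau$.*

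*Proof.* By maximality of $\rho(p)$, a ball of $\mathcal B$ meeting $B(p,\rho(p))$ has radius at most $\rho(p)$. So it lies in $B(p,3\rho(p))$. Select disjoint balls $B(p_i,3\rho(p_i))$ greedily by decreasing radius. Their doubles cover $E$, and each ball of $\mathcal B$ is counted at most once. □

Define
$$Y(y,r,a)=\{p\in\Omega:\text{ the mean of }|y-y[p]|\text{ on }B(p,\rho)\text{ exceeds }a\text{ for some }\rho\le r\}.$$

**Lemma 4.2.** *Let $y$ be any image.*

*(i) If $p,q\notin Y(y,r,a)$ and $|p-q|\le r$, then $|y[p]-y[q]|\le8a$.*

*(ii) For every nonincreasing sequence $(r_k)_{k\in\mathbb Z}$ of positive integers,*
$$\sum_k2^k\,\mathcal H_{r_k}\big(Y(y,r_k,2^k)\big)\le C\,\mathrm{TV}(y).$$

The proof is in the appendix. Statement (ii) is related to the weak-$\ell_1$ estimates for $BV$ in [5, 4], where amplitude and scale are linked by a power law, and to Adams' maximal inequality for Hausdorff content [1].

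Let $\Lambda\ge1$ and $0<\varepsilon_0\le2^{-8}$ be parameters. For $k\in\mathbb Z$, put
$$R_k=\max\big(\{1\}\cup\{\rho\le n:\ 4^k\rho\le\Lambda\sigma(2^k,\rho)\}\big).$$
Lemma 3.1 gives $\lfloor R_{k-1}/4\rfloor\le R_k\le R_{k-1}$, hence $R_{k-1}\le8R_k$. It also gives
$$\sigma(2^k,\rho)\ge\frac{4^k\rho}{36\Lambda}\quad\text{if }R_k>1\text{ and }\rho\le6R_k,\tag{12}$$
$$\sigma(2^k,\rho)\le\frac{4^k\rho}\Lambda\quad\text{if }R_k<n\text{ and }\rho>R_k.\tag{13}$$
The residual and the data are measured by
$$X_k=\{|u-y|>2^k\},\quad h_k=\mathcal H_{R_k}(X_k),\qquad Y_k=Y(y,108R_k,\varepsilon_02^k),\quad d_k=\mathcal H_{R_k}(Y_k).$$
Both contents are at most $n^2$ and vanish for large $k$, so $\sum2^kh_k$ and $\sum2^kd_k$ are finite. If $p\notin Y_k$ and $c=y[p]$, then for every $\rho\le108R_k$,
$$\sum_{B(p,\rho)}|y-c|\le9\varepsilon_02^k\rho^2,\qquad|y-c|\le2^{k-5}\ \text{ on }B(p,\rho)\setminus Y_k.\tag{14}$$

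### 4.2. Bounding the differences by the residual.

**Proposition 3.** $\mathrm{TV}(u)\le C\Lambda\sum_k2^k(h_k+d_k)$.

*Proof.* Cover $X_k\cup Y_k$ by a family $\mathcal B_k$ with radii at most $R_k$ and $|\mathcal B_k|\le h_k+d_k$. Let $E_k$ be its set of $(1/10,9R_k)$-heavy pixels. Lemma 4.1 gives $\mathcal H_{R_{k+1}}(E_k)\le C(h_k+d_k)$.

Fix a pixel $p_e$ in each clique. If $p_e\notin E_k$, then $e$ misses $X_k\cup Y_k$, so $\operatorname{osc}_eu\le3\cdot2^k$. Since $E_k$ is empty for large $k$, every clique with $G_eu\ne0$ belongs to some set $I_k=\{e:p_e\in E_{k-1}\setminus E_k\}$.

Take an optimal cover of $E_{k-1}\setminus E_k$, move the centers into that set, and triple the radii. We obtain balls $B=B(p,\rho)$ with $p\notin E_k$ and $\rho\le3R_k$, of total radius at most $C(h_{k-1}+d_{k-1})$. Each clique of $I_k$ lies in one of them. It suffices to prove, for each such ball,
$$\sum_{e\in I_k,\ e\subset B}\|G_eu\|\le C\Lambda2^k\rho.\tag{15}$$

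Put $c=y[p]$. By (14), $|u-c|\le2^{k+1}$ on the cliques in (15). This proves (15) if $R_k=1$, so assume $R_k>1$. Since $\mathcal B_k[3B]<3\rho/10$, some circle of radius in $[2\rho,3\rho]$ misses $X_k\cup Y_k$, and $|u-c|\le2^{k+1}$ on it too. Lemma 3.2(ii), with threshold $0$ and height $2^{k+1}$, yields
$$\sum_{e\in I_k,\ e\subset B}\varphi_e(u)\le C\rho\,\sigma(2^k,\rho)+C4^k\rho^2\le C\Lambda\rho\,\sigma(2^k,\rho),$$
where we used (14) and (12). Now (4) gives (15). □

### 4.3. Bounding the residual by the data.

**Proposition 4.** *There are absolute choices of $\Lambda$ and $\varepsilon_0$ for which $\sum_k2^kh_k\le C\sum_k2^kd_k$.*

*Proof.* We compare level sets by a good-$\lambda$ argument (compare [2]). Let $\eta\le1/6$, let $\varepsilon=\varepsilon(\eta)$ come from Proposition 2, and let $m\ge1$ be an integer. Put $M=2^{m+4}$ and $\delta=\varepsilon/(6M^2)$. We show that, for suitable $\Lambda$ and $\varepsilon_0$ depending only on $\eta$ and $m$,
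$$h_k\le C\eta\,h_{k-5}+\frac C\varepsilon(h_{k+m}+d_k)\qquad\text{for all }k,\tag{16}$$
with $C$ independent of all these parameters.

Fix $k$ and put $a=2^k$. Using radii at most $R_k$, cover $X_{k+m}\cup Y_k$ by a family $\mathcal B$ and $X_{k-5}$ by a family $\mathcal B'$, with
$$|\mathcal B|\le h_{k+m}+d_k,\qquad|\mathcal B'|\le Ch_{k-5}.$$
Let $E\supset Y_k$ be the set of $(\varepsilon/100,108R_k)$-heavy pixels for $\mathcal B$. By Lemma 4.1, $\mathcal H_{R_k}(E)$ is bounded by the last term of (16).

Every $p\in X_k\setminus E$ is $(1/10,R_k)$-heavy for $\mathcal B'$. Let $\rho=\rho(p)$ be the corresponding radius and $B=B(p,6\rho)$. By Lemma 4.1 again, (16) follows from
$$\mathcal H_{R_k}\big((X_k\setminus E)\cap B\big)\le6\eta\rho.\tag{17}$$
Put $c=y[p]$. By (14), $|u-c|>7a/8$ on the set in (17). As $6\eta\rho\le R_k$, it suffices to check the hypotheses of Proposition 2 on $B$ with $\lambda=a/8$.

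*Hypothesis (a).* On $B(p,108R_k)$, outside the balls of $\mathcal B$, we have $|y-c|\le a/32$ and $|u-c|\le2^{m+1}a=M\lambda$. Also $\mathcal B[6B]<\varepsilon\rho$, because $p\notin E$.

*Hypothesis (b).* We claim that
$$\#\{q\in6B:|u[q]-c|>a/8\}\le C4^m(\Lambda^{-1}+\varepsilon_0)\rho^2.\tag{18}$$

Suppose first that $72\rho\le R_k$. By maximality of $\rho$, and because $p\notin E$, the balls of $\mathcal B$ and $\mathcal B'$ meeting $B(p,72\rho)$ have total radius below $8\rho$. So some circle of radius in $[36\rho,72\rho]$ misses them all, and $|u-c|\le a/16$ on it. If instead $72\rho>R_k=n$, the circle of radius $72\rho$ is empty and has the same property. In both cases, (18) follows from (14) and Lemma 3.2(i) with threshold and height $a/16$.

In the remaining case, $R_k<\min\{72\rho,n\}$. Some circle of radius in $[72R_k,108R_k]$ misses $\mathcal B$. Apply Lemma 3.2(ii) on $B(p,36R_k)$ with threshold $a/16$ and height $2^{m+1}a$. By (13) and (14),
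$$\mathcal E\le C4^m(\Lambda^{-1}+\varepsilon_0)a^2R_k^2,$$
and (18) follows from (6).

Choose $\Lambda$ large and $\varepsilon_0$ small, so that the right side of (18) is at most $\delta\rho^2$. This gives (b). The set in (18) contains $p$, so $\rho>1$ and hence $R_k>1$.

*Hypothesis (c).* By (12), $\sigma(a/8,6\rho)\ge a^2\rho/(384\Lambda)$. By (14), $\lambda\sum_{6B}|y-c|\le C\varepsilon_0a^2\rho^2$. So (c) holds once $\varepsilon_0$ is small compared with $\delta/\Lambda$.

This proves (16). Multiplying by $2^k$ and summing gives
$$\sum2^kh_k\le C\Big(32\eta+\frac{2^{-m}}\varepsilon\Big)\sum2^kh_k+\frac C\varepsilon\sum2^kd_k.$$
Choose first $\eta$, which fixes $\varepsilon$, and then $m$, so that the first coefficient is at most $1/2$. □

*Proof of Theorem 2.1.* Fix $\Lambda$ and $\varepsilon_0$ as in Proposition 4. Propositions 3 and 4 give $\mathrm{TV}(u)\le C\sum2^kd_k$. Lemma 4.2(ii), applied to $y/\varepsilon_0$ with $r_k=108R_k$, yields (2).

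For (3), split the sum. If $\varepsilon_02^k\ge4a$, then $Y_k\subset Y(x^o,108R_k,\varepsilon_02^{k-1})$. By Lemma 4.2(ii), these terms sum to at most $C\,\mathrm{TV}(x^o)$.

We have $R_k\ge r(a)$ whenever $2^k\le a$. Since $R_k\ge R_{k-1}/8$, it follows that $R_k\ge r(a)/C$ for all the remaining indices. For these, $d_k\le\mathcal H_{R_k}(\Omega)\le4n^2/R_k$, so their terms sum to at most $Cn^2a/r(a)$. □

## 5. Conclusion.

Global minimizers of regularized least-squares inherit the total variation of the data, up to one constant common to all the usual potentials. For denoising and segmentation, this gives the comparison of differences sought in [11]. Proposition 1 shows that both global minimality and the $\ell_1$ norm are needed.

The constant produced by the proof is very large, and its best value is unknown. The proof uses the geometry of the plane and the planarity of the graph of cliques. It does not cover volume images or eight-neighbor differences. The bound fails for general well-conditioned operators $A$, and whether it holds for well-conditioned local blurs remains open.

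## 6. Appendix.

*Proof of Lemma 3.3.* We find a piece of the boundary of $K$ near which $w$ varies little, and erase that piece.

Only the properties of cliques listed in §3.1 are used, so we may apply a symmetry of the square. Since $n\ge3D$, we may assume that $K$ meets $D$ consecutive columns and that at least $D$ rows lie below $K$. Let $\psi(i)$ be the lowest row of $K$ in column $i$. The *depth* of $(i,j)$ is $\psi(i)-j$. Give each pixel $z$ of depth in $[1,D]$ the mass $\sum_{e\ni z}\omega_e$. The total mass is at most $3J\kappa D$.

*Step 1: the variation of $\psi$.* We claim that
$$\sum_i|\psi(i+1)-\psi(i)|\le2JD.\tag{19}$$
For each row $j$, consider the maximal intervals of $\{i:\psi(i)\le j\}$ that do not contain all $D$ columns. The left side of (19) is at most twice their total number.

Take such an interval. A path in $K$ that starts at one of its pixels $(i,\psi(i))$ and leaves its columns must rise above row $j$ no later than it leaves. So $K$ meets row $j$ within the interval, but not in an adjacent column. Hence $K$ cuts an edge of row $j$ whose pixel in $K$ lies in the interval. These edges are all distinct, and $K$ cuts at most $JD$ cliques. This proves (19).

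*Step 2: a path of small cost.* Put $L=60J+3$, and let $\theta>0$ be small in terms of $L$. Set $l_0=\lceil3J/\theta\rceil$ and $D_0=(100L)^{l_0}$. For the scales
$$s=100(100L)^l\lfloor D/D_0\rfloor,\qquad0\le l<l_0,$$
the depth ranges $(s/100,Ls]$ are disjoint and contained in $[1,D]$. Choose one whose pixels have total mass at most $\theta\kappa D$. From now on only these pixels are counted.

There are at least $D/(10s)$ disjoint blocks of $5s$ consecutive columns. By (19), $\psi$ oscillates by more than $60Js$ on at most $D/(30s)$ of them. At most $D/(30s)$ have mass above $30\theta\kappa s$. Choose a block with neither defect. Number its columns $1,\dots,5s$, and let $\psi_-$ and $\psi_+$ be the extreme values of $\psi$ on it.

Within the block, choose columns $i_1\le s$ and $i_2>4s$ and a row $j_0\in(\psi_--3s,\psi_--2s]$, each of mass at most $30\theta\kappa$. Let $P$ be the path that descends from $(i_1,\psi(i_1)-1)$ to row $j_0$, follows that row, and rises to $(i_2,\psi(i_2)-1)$. It misses $K$.

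Remove $s/100$ pixels at each end of $P$ to obtain $P'$. All depths on $P'$ lie in $(s/100,Ls]$. So $P'$ has at most $3Ls$ edges, and the sum of $\varphi(|w[z]-w[z']|)$ over them is at most $90\theta\kappa$.

Split these edges into $s$ groups of at most $3L$ edges. Let $\tau_l$ be the sum of $|w[z]-w[z']|$ over the $l$th group, and let $c$ be a value of $w$ on $P'$. By H2,
$$\sum_{l=1}^s\varphi(\tau_l)\le810L^2\theta\kappa,\qquad|w-c|\le\sum_{l=1}^s\tau_l\ \text{ on }P'.\tag{20}$$

*Step 3: the modification.* Close $P$ by a simple path in $K$ from $(i_1,\psi(i_1))$ to $(i_2,\psi(i_2))$. By planarity this gives a Jordan curve. Let $U$ be the set of pixels strictly inside it and not in $K$. Then $U\cup K\subset B(q,2D-1)$, and every clique meeting $U$ lies in $U\cup P\cup K$. Also $(i,\psi(i)-1)\in U$ for $i_1<i<i_2$, because the downward ray from that pixel crosses the curve exactly once.

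Let $W=[2s+1,3s]\times[\psi_--s,\psi_+]$, which is at distance at least $s$ from $P$. Put $b[z]=\tau_1+\dots+\tau_l$, where $l=\min\{s,\operatorname{dist}(z,W)\}$. Define
$$w'=c\ \text{ on }K,\qquad w'=\operatorname{med}(c-b,w,c+b)\ \text{ on }U,\qquad w'=w\ \text{ elsewhere}.$$
Then $|w'|\le1$. By (20), the median formula also holds on $P'$.

A clique that meets $K$, or that misses $U\cup K$, satisfies $\varphi_e(w')\le\omega_e$. At most $8s/100$ cliques meet $P\setminus P'$, and each costs at most $\kappa$. Every other clique lies in $U\cup P'$, so (5) gives
$$\varphi_e(w')\le\omega_e+2\varphi(\operatorname{osc}_eb).$$
The $l$th step of $b$ is crossed by at most $CLs$ cliques. By (20), these last increments sum to at most $CL^3\theta\kappa s$. Fix $\theta$ so that this is at most $\kappa s/10$.

Finally, for $2s+1<i<3s$, consider the clique containing $(i,\psi(i)-1)$ and $(i,\psi(i))$. It lies in $W\cap(U\cup K)$, so $\varphi_e(w')=0$, whereas $\omega_e=\kappa$. These $s-2$ cliques are distinct. The net gain is at least
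$$\kappa(s-2-0.18s)\ge\kappa s/2\ge25\kappa D/D_0.\qquad\square$$

*Proof of Lemma 4.2.*

*Statement (i).* The intersection of $B(p,r)$ and $B(q,r)$ contains at least a quarter of the pixels of each. Average $|y[p]-y[q]|\le|y-y[p]|+|y-y[q]|$ over it.

*Statement (ii).* We may assume $r_k\le n$. In this proof, write $Y_k=Y(y,r_k,2^k)$ and $d_k=\mathcal H_{r_k}(Y_k)$, and let $\mathcal B_k$ be an optimal cover of $Y_k$. The sets $Y_k$ decrease with $k$, and $\sum2^kd_k$ is finite.

The *level* of an edge on which $y$ is not constant is the largest $j$ such that it meets $Y_j$. Let $\mu_j(E)$ be the sum of $|y[p]-y[q]|$ over the edges of level $j$ contained in $E$. Then $\sum_j\mu_j(\Omega)\le\sqrt2\,\mathrm{TV}(y)$. Fix $k$ and an integer $m\ge13$, and put
$$a=2^k,\qquad\bar\mu=\sum_{k-m\le j<k+m}\mu_j.$$

*Step 1: pixels far from a local median.* Cover $\Omega$ by balls $B(z,r_k)$ whose doubles $Q=B(z,2r_k)$ have bounded overlap. Let $c_Q$ be a median of $y$ on $Q$.

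Each $Q$ is a union of at most 16 sets of diameter at most $r_k$. By (i), the intervals of values spanned by the edges of $Q$ of level below $k-m$ have a union $V$ of measure at most $16\cdot24\cdot2^{k-m}\le a/16$. Averaging over $s\in[c_Q+a/8,c_Q+a/4]\setminus V$, we find $s$ such that $\{y>s\}$ cuts at most $16\bar\mu(Q)/a$ edges of $Q$ of level below $k+m$.

Let $X$ be the union of the balls of $\mathcal B_{k+m}$ with doubled radii. It contains every edge of level at least $k+m$. So the set $F=\{q\in Q\setminus X:y[q]>s\}$ cuts, within $Q$, only the edges just counted and edges cut by $X$. Also $\#F\le\#Q/2$.

We use a discrete form of the boxing inequality [9]. Take a component of $F$ in the graph of edges, of size $D$, and say it meets $D$ columns. If it contains no full column of $Q$, it cuts an edge in each of these columns. Otherwise it meets every row of $Q$, and it cuts an edge in at least half of them. The sides of $Q$ are within a factor two of each other, so it cuts at least $D/4$ edges of $Q$ in either case. Hence $\mathcal H_{r_k}(F)$ is at most $C$ times the number of edges of $Q$ cut by $F$.

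Argue likewise below the median, and sum over $Q$. The set $E=\bigcup_Q\{q\in Q:|y[q]-c_Q|>a/4\}$ then has a cover $\mathcal A$, with radii at most $r_k$, such that
$$|\mathcal A|\le C\big(\bar\mu(\Omega)/a+d_{k+m}\big).$$

*Step 2: from pixels to means.* Form a weighted family $\mathcal S$ consisting of

- the balls of $\mathcal A$, weighted by their radii;
- the balls of $\mathcal B_j$, $j\ge k+m$, weighted by $2^{(j-k)/2}$ times their radii;
- for each edge $\{p,q\}$ of level $j\ge k-m$, the ball $B(p,1)$, with weight $|y[p]-y[q]|/a$ if $j<k+m$ and weight $2^{(j-k)/2}2^{-j}|y[p]-y[q]|$ otherwise.

Suppose $p$ is not $(1/20,r_k)$-heavy for $\mathcal S$. We show that $p\notin Y_k$. Choose $Q\supset B(p,r_k)$, and let $B=B(p,\rho)$ with $\rho\le r_k$. Then $p\notin E$. The ball $B$ has at least $\rho$ rows and $\rho$ columns, and $E\cap B$ meets fewer than $\rho$ of each. So every row or column $\Gamma$ of $B$ contains a pixel outside $E$.

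Put $v(\Gamma)=\sum_{j\ge k-m}\mu_j(\Gamma)$. Edges of lower level span only values in $V$, so $|y-y[p]|\le a/2+a/16+v(\Gamma)$ on $\Gamma$. At the pixel $q$ in row $\Gamma$ and column $\Gamma'$, therefore,
$$|y[q]-y[p]|\le\frac{9a}{16}+\sqrt{v(\Gamma)v(\Gamma')}.\tag{21}$$
At most $3\mathcal B_j[B]$ rows of $B$ contain an edge of level $j$. The Cauchy–Schwarz inequality gives
$$\sum_{\text{rows }\Gamma}\sqrt{\frac{v(\Gamma)}a}\le\sqrt{\frac{3\rho\,\bar\mu(B)}a}+\sum_{j\ge k+m}\sqrt{\frac{3\mathcal B_j[B]\,\mu_j(B)}a}\le\sqrt{3\rho\,\mathcal S[B]}+\mathcal S[B]\le\frac\rho2.$$
The same bound holds for columns. By (21), the mean of $|y-y[p]|$ on $B$ is at most $9a/16+a/4<a$, as required.

*Step 3: summation.* All pixels of $Y_k$ are heavy, so Lemma 4.1 gives $d_k\le C|\mathcal S|$. Thus
$$2^kd_k\le C\sum_{k-m\le j<k+m}\mu_j(\Omega)+C\sum_{j\ge k+m}2^{-(j-k)/2}\big(2^jd_j+\mu_j(\Omega)\big),$$
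with $C$ independent of $m$. Summing over $k$ gives
$$\sum2^kd_k\le Cm\,\mathrm{TV}(y)+C2^{-m/2}\sum2^kd_k.$$
A large absolute choice of $m$ completes the proof. □
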